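# Frozen Policies Lose Derivatives: Rigidity of Ergodic Generative Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The universality theorem for Ergodic Generative Flows (EGFs) allows one to freeze the policy and train only the outflow. We determine when this can be done without losing smoothness. Consider a smooth positive policy whose moves preserve volume or are closed under inversion. Every Sobolev target has an equally smooth exact outflow if and only if the policy has a smooth positive invariant density, the moves have a spectral gap, and they act isometrically on the quotients of a smooth flag of subbundles. If only the flag is missing, a fixed fraction of the derivatives is lost. Consequently, no such policy is lossless on a torus or on an orientable surface of positive genus. On an even-dimensional sphere, the moves of a lossless policy are conjugate to round isometries. Training the policy removes the obstruction: on every closed connected manifold of dimension at least two, two fixed moves suffice.

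## 1. Introduction

An EGF, as introduced by Brunswic et al. (2025), samples on a manifold by applying diffeomorphisms from a finite list until it decides to stop. A *policy* selects the next move, and an *outflow* governs the stopping. Their universality theorem needs only the outflow to be trainable. If the frozen policy is summably mixing, the outflow is given by a convergent series. Brunswic (2026) extends the guarantee from $L^1$ to $L^p$.

These results do not say how hard the outflow is to approximate. The natural improvement would be that it is as smooth as the target. This holds for the uniform policy on rotations of a sphere with a spectral gap, because rotations commute with the Laplacian. We show that it forces the moves to be isometries up to shearing, and that on many manifolds it is impossible.

**Main contributions:**

1. We characterize the frozen policies that lose no derivatives, and prove that the other mixing policies lose a fixed fraction of them (Theorem 3.3).
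2. We prove that a spectral gap and subexponential growth of derivatives yield a smooth invariant flag (Theorem 3.4). This settles the question on tori, even-dimensional spheres and orientable surfaces, for nonlinear moves in any number.
3. On every closed connected manifold of dimension at least two, we construct two moves that lose nothing with a trained policy and lose derivatives with every frozen smooth positive policy (Theorem 3.7).

## 2. Preliminaries: EGFs with a Frozen Policy

Let $\mathcal S$ be a closed connected Riemannian manifold of dimension $d\ge1$, with normalized volume $\lambda$. We write $H^s$ for the $L^2$ Sobolev space, and a subscript $0$ means zero mean. The *moves* are $C^\infty$ diffeomorphisms $\Phi_1,\dots,\Phi_p$, generating a group $\Gamma$. A policy applies $\Phi_i$ at $x$ with probability $\alpha^i(x)$. It transports densities by

$$Qf=\sum_i\beta_i\,f\circ\Psi_i,\qquad \Psi_i=\Phi_i^{-1},\qquad \beta_i=(\alpha^i\circ\Psi_i)\,|\det D\Psi_i|.$$

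Fix a smooth positive probability density $f_{\rm init}$. A *target* is a continuous positive probability density $f_{\rm term}$. An *exact outflow* is an integrable $f^*\ge0$ satisfying the flow-matching constraint

$$(I-Q)f^*=f_{\rm init}-f_{\rm term}.\tag{1}$$

**Theorem 2.1** (sampling theorem; see Brunswic et al., 2025). *Suppose (1) holds. Start from $f_{\rm init}$, stop with probability $f_{\rm term}/(f_{\rm term}+f^*)$ at the current state, and otherwise follow the policy. The stopped state has density $f_{\rm term}$, and the sampling time satisfies $\mathbb E\tau\le1+\int f^*d\lambda$.*

Two limitations of the existing theory motivate this paper.

**Limitation ①:** Mixing controls the size of $f^*$ but not its derivatives, on which classical approximation rates depend.

**Limitation ②:** Universality does not distinguish a frozen policy from a trained one. Yet in the ablation of Brunswic et al. (2025), deepening the policy network helps more than deepening the outflow network.

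## 3. Smoothness of Ergodic Generative Flows

**Definition 3.1.** A policy is *regular* if each $\alpha^i$ is smooth and everywhere positive, and the moves either preserve a common smooth volume or are closed under inversion. It is *lossless* if, for every integer $s>d/2$, every target in $H^s$ has an exact outflow in $H^s$.

A softmax head with smooth logits is regular on both the affine toroidal and the isometry spherical families of Brunswic et al. (2025). All proofs are in the appendices.

### 3.1. Rigidity from Smoothness

#### 3.1.1. Master Rigidity Theorem

**Definition 3.2.** The moves have a *spectral gap* if there is a constant $C$ such that

$$\inf_{c\in\mathbb R}\|f-c\|_2\le C\sum_i\|f\circ\Phi_i-f\|_2\qquad(f\in L^2).$$

An *isometric flag* is a chain $0=F_0\subset\dots\subset F_k=T\mathcal S$ of smooth $\Gamma$-invariant subbundles, with a smooth $\Gamma$-invariant Euclidean metric on each $F_j/F_{j-1}$.

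**Theorem 3.3.** *A regular policy is lossless if and only if*

- *(i) it has a smooth positive invariant density,*
- *(ii) its moves have a spectral gap, and*
- *(iii) its moves admit an isometric flag.*

*If (i) and (ii) hold and (iii) fails, there are $c>0$ and $s_0$ such that, for every integer $s\ge s_0$, some target in $H^{(1+c)s}$ has no exact outflow in $H^s$.*

Conditions (i) and (ii) hold whenever $\lambda$ is invariant and the policy is summably $L^2$-mixing. Such a policy therefore loses either nothing or a number of derivatives proportional to $s$.

For a word $w=w_1\cdots w_n$, put $\Psi_w=\Psi_{w_n}\circ\dots\circ\Psi_{w_1}$, and define

$$L_n=\max_{|w|=n}\sup_x\|D\Psi_w(x)\|,\qquad \chi=\lim_n\tfrac1n\log L_n.$$

Since $L_n\ge1$ is submultiplicative, $\chi\ge0$ and $L_n\ge e^{\chi n}$.

The first half of the proof shows that $\chi>0$ forces a loss (Appendix B). The difficulty is that oscillations produced by different words could cancel in $\sum_nQ^n$. Positivity of the weights rules this out. The second half is the following statement (Appendix C).

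**Theorem 3.4.** *For a regular policy satisfying (i) and (ii), condition (iii) is equivalent to $\chi=0$.*

#### 3.1.2. Rigidity on Tori

**Theorem 3.5.** *No finite set of diffeomorphisms of $\mathbb T^d$ has both a spectral gap and an isometric flag. Hence no regular policy on a torus is lossless, and every one satisfying (i) and (ii) loses a fixed fraction of derivatives.*

In particular, replacing affine moves by more expressive ones cannot remove the loss.

#### 3.1.3. Rigidity on Spheres

**Theorem 3.6.** *Let $\mathcal S$ be an even-dimensional sphere or an orientable surface. A regular policy is lossless if and only if it satisfies (i) and (ii), and one diffeomorphism from $\mathcal S$ to the round sphere conjugates all its moves to isometries.*

On these spaces the isometry spherical family is thus the only possibility, up to reflections and a change of coordinates.

### 3.2. Training the Policy

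**Theorem 3.7.** *If $d\ge2$, there are two $\lambda$-preserving moves, arbitrarily $C^\infty$-close to the identity, with the following properties.*

1. *For every integer $s>d/2$ and every target in $H^s$, equation (1) holds with a positive policy and a positive outflow, both in $H^s$. Moreover, $\mathbb E\tau\le3+C_s\|f_{\rm init}-f_{\rm term}\|_{H^s}$.*
2. *The moves have a spectral gap and no isometric flag. No regular policy on them is lossless, and the uniform policy loses a fixed fraction of derivatives.*

The moves depend neither on $s$ nor on the target.

### 3.3. Approximation Rates

Let $V_N$ be the span of the first $N$ Laplace eigenfunctions. The *defect* of a flow is the $L^2$ norm of the difference between the two sides of (1).

**Corollary 3.8.** *Freeze a regular policy that leaves $\lambda$ invariant and satisfies (ii) but not (iii). There is $c'>0$ such that, for every large integer $k$, some target in $H^k$ has a least defect over $f^*\in V_N$ that is not $O(N^{-(1-c')k/d})$.*

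*With the moves of Theorem 3.7 and trainable edge flows $\alpha^if^*\in V_N$, every target in $H^k$, $k>d/2$, has least defect $O(N^{-k/d})$.*

*Proof.* Put $s=\lceil k/(1+c)\rceil$ and take the target given by Theorem 3.3. The operator $I-Q$ is invertible on $L^2_0$ (Appendix A). Hence (1) has a solution $u\in L^2_0$, necessarily outside $H^s$, and the least defect is at least a constant times $\operatorname{dist}_{L^2}(u,V_N)$. By Weyl's law this distance is not $O(N^{-(s+1)/d})$. For large $k$ we have $s+1\le(1-c')k$ with $c'=c/(2+2c)$.

For the second claim, project the exact edge flows onto $V_N$. Adding constants restores positivity and leaves the defect unchanged. ∎

## 4. Examples

**One projective move.** Take a symmetric set of rotations of $\mathbb S^2$ with a spectral gap. Its uniform policy is lossless. Add the projective map of $\operatorname{diag}(1+\varepsilon,1,1)$ and its inverse. This map has a hyperbolic fixed point, so $\chi>0$. For every $\varepsilon>0$, no regular policy on the enlarged set is lossless.

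**Odd-dimensional spheres.** On $\mathbb S^{2k+1}\subset\mathbb C^{k+1}$, $k\ge1$, take finitely many elements of $\mathrm{SU}(k+1)$ with a spectral gap (Bourgain and Gamburd, 2012). Add the twist $x\mapsto e^{i|x_0|^2}x$. These moves preserve volume, the Hopf circles, length along the circles and the quotient metric. The uniform policy is therefore lossless. The powers of the twist have unbounded derivatives, so no Riemannian metric is invariant. Thus Theorem 3.3 needs flags, and Theorem 3.6 needs even dimension.

## 5. Related Work

The closest results on generative flows are the universality theorems of Brunswic et al. (2025) and Brunswic (2026). The latter also gives an infinite graph on which a frozen policy prevents exact flow matching with square-integrable outflows. These results concern integrability. The obstruction found here persists under exponential $L^2$-mixing.

DeWitt and Dolgopyat (2025) obtain essential spectral gaps for random diffeomorphisms on Sobolev spaces of small index. Theorem 3.3 identifies when a gap can hold at every positive index. Near rotations of a sphere, Dolgopyat and Krikorian (2007) derive conjugacy to rotations from vanishing Lyapunov exponents, and DeWitt, Dolgopyat and Zhang (2026) prove an alternative between an invariant metric and a spectral gap. Theorem 3.4 assumes a gap and uniformly subexponential growth, but no closeness to a model action.

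Averaging metrics, and interpolating a gap against slow growth of derivatives, are ideas from rigidity theory (Fisher and Margulis, 2005; Brown, Fisher and Hurtado, 2022). Those works assume property (T) or strong property (T) of the group. We assume only a gap on scalar functions, and transfer it to tensors in Lemma C.1. That lemma adapts the squared Gram matrix argument used for unique games on expanders (Arora et al., 2008; Barak, Raghavendra and Steurer, 2011).

For one move, (1) is the cohomological equation. Katok conjectured that its smooth solvability for all data, up to constants, characterizes Diophantine translations of tori up to conjugacy. Our use of closed one-forms follows work of Rodriguez Hertz and Rodriguez Hertz (2006) on that conjecture. Lemma E.1 is a cotangent version of the generic controllability theorem of Lobry (1974).

## 6. Limitations and Future Work

First, positivity cannot be dropped. On the circle, choose diffeomorphisms agreeing with the doubling map on the arcs of a cover, and weight them by a subordinate partition of unity. Then $\widehat{Qf}(k)=\widehat f(2k)$, and the policy is lossless.

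Second, the proportional loss needs the gap, since a Diophantine translation loses only a bounded number of derivatives. We do not determine the best $c$. Nor do we decide whether, under (i) and (ii), failure of (iii) always yields a $C^\infty$ target with no $C^\infty$ outflow.

Lastly, Corollary 3.8 concerns spectral models. It is not a size lower bound for neural networks.

## 7. Conclusion

Freezing an ergodic policy preserves universality, but for regular policies it preserves smoothness only when the moves are isometric up to shearing. The topology of the state space can forbid this. With a trained policy, two moves preserve smoothness on every closed connected manifold of dimension at least two.

## A. Fundamentals of Regular Policies

When (i) holds, we make two normalizations that affect neither Theorem 3.3 nor Theorem 3.4.

First, rescale the metric conformally so that $\lambda$ is invariant. Then $\sum_i\beta_i=1$, the operator $Q$ is an $L^2$ contraction, and

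$$\|f\|_2^2-\langle Qf,f\rangle=\tfrac12\sum_i\int\beta_i\,(f\circ\Psi_i-f)^2\,d\lambda.\tag{2}$$

Second, add the identity as a move of probability $1/2$. This doubles all outflows and replaces the operator $Q_0$ by $Q=(I+Q_0)/2$.

Now $\|Qf\|_2^2\le\langle Qf,f\rangle$, so (ii) and (2) give $\|Q\|_{L^2_0}<1$. Conversely, invertibility of $I-Q$ on $L^2_0$ gives (ii), because $\|f-Qf\|_2\le\sum_i\|f-f\circ\Psi_i\|_2$.

**Lemma A.1.** *A lossless regular policy satisfies (i), and its $\Gamma$-invariant $L^2$ functions are constant.*

*Proof.* An invariant function is fixed by the adjoint $Q^*f=\sum_i\alpha^if\circ\Phi_i$. It is therefore orthogonal to the range of $I-Q$, which contains every smooth mean-zero function. So it is constant.

Fix an integer $s>d/2$. Choose finitely many smooth mean-zero $h_j$ with no common zero, small enough that $f_{\rm init}\pm h_j$ are targets. Let $f_j^\pm\in H^s$ be their exact outflows, and put $\varrho=\sum_j(f_j^++f_j^-)$. Then $Q\varrho=\varrho$. If $\varrho(x)=0$, then $f_j^+(x)=Qf_j^+(x)=0$, so $h_j(x)=0$ for every $j$. Hence $\varrho>0$.

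Let $\varrho'$ be obtained from another value of $s$. Identity (2), applied with the invariant measure $\varrho\lambda$, shows that $\varrho'/\varrho$ is $\Gamma$-invariant, hence constant. Thus $\varrho$ is smooth. ∎

The normalizations are in force until the end of Appendix C.

We also need $Q$ with coefficients in a smooth Euclidean vector bundle $E$. Given linear maps $A_i(x):E_{\Psi_ix}\to E_x$ depending smoothly on $x$, put

$$Te=\sum_i\beta_iA_i\,(e\circ\Psi_i),\qquad\text{so that}\qquad T^ne=\sum_{|w|=n}\beta_wA_w\,(e\circ\Psi_w).\tag{3}$$

Here $\beta_w$ and $A_w$ are the products along the trajectory. Let $K_n=\max_{|w|=n}\sup_x\|A_w(x)\|$.

**Lemma A.2.** *Suppose $\chi=0$, and fix an integer $k\ge0$.*

1. *Uniformly over $|w|=n$, the $C^k$ norms of $\Psi_w^{\pm1}$ are at most $e^{o(n)}$.*
2. *The norms of $Q^n$ and $Q_0^n$ on $H^{\pm k}$ are at most $e^{o(n)}$. The same holds for $T^n$ on $H^k$ if $K_n\le e^{o(n)}$.*
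3. *Under (ii), $\|Q^n\|_{H^k_0}$ decays exponentially. The policy is then lossless, and every orbit $\{\Psi_wx\}_w$ is dense.*

*Proof.* If the moves preserve a volume, then $\|D\Psi_w^{-1}\|\le CL_n^{d-1}$. If they are closed under inversion, then $\|D\Psi_w^{-1}\|\le L_n$. By the chain rule, a derivative of order $k$ of a composition of $n$ maps is a sum of $O(n^k)$ terms. Each term has boundedly many factors, which are derivatives of single maps or first derivatives of subwords. This proves 1.

The product rule then bounds the $C^k$ norms of $\log\beta_w$ and $A_w$ by $e^{o(n)}$. Therefore

$$|\nabla^kT^ne|\le e^{o(n)}\,Q^n\Big(\sum_{j\le k}|\nabla^je|\Big).$$

This gives the bound on $H^k$. The same argument applies to $Q_0$ and to the adjoints of $Q$ and $Q_0$, which proves 2.

For 3, let $\Pi$ be the projection onto constants, and interpolate $Q^n-\Pi$ between $L^2$ and $H^{2k}$. The series $\sum_nQ^n(f_{\rm init}-f_{\rm term})$ then converges in $H^k$ for a target in $H^k$. If $k>d/2$, adding a constant makes its sum positive. Finally, $Q^nf(x)\to\int f\,d\lambda$ for every $x$ and every smooth $f$, so every orbit is dense. ∎

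## B. Exponential Growth Forces a Loss

**Proposition B.1.** *Suppose $\chi>0$. There is $s_0>d/2$ with the following property. Let $t\in[1/2,1]$ and $\rho\in(0,1)$ satisfy $\|tQ\|_{L^2_0}\le\rho$. Then there is $c>0$ such that, for every integer $s\ge s_0$, the operator $R=(I-tQ)^{-1}$ is not a bounded map $H_0^{(1+c)s}\to H^s$.*

*Proof.* Embed $\mathcal S$ isometrically in a Euclidean space, and regard the maps $\Psi_v$ as vector-valued. Fix $\Lambda\ge2$ such that, for every $j\ge1$, there are at most $\Lambda^j$ words of length at most $j$, and each satisfies

$$\beta_v\ge\Lambda^{-j},\qquad\|\Psi_v\|_{C^2}\le\Lambda^j,\qquad\|\log\beta_v\|_{C^1}\le\Lambda^j.$$

Put $\theta=d/(s+d/2)$. Choose $s_0>d/2$ so that $\theta\log(2\Lambda^2)\le\chi/8$ for $s\ge s_0$. Then choose positive integers $J,a,b$ with

$$J>\frac{2\log(2\Lambda)}{\chi},\qquad \rho^a\le\frac1{2\Lambda^{d+2}},\qquad b>(2a+d)\log\Lambda+a\log\frac1\rho,$$

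and set

$$c=\frac{\chi}{8d\,(2b+J\log(3\Lambda))}.$$

Suppose $R$ is bounded for some $s\ge s_0$. Let $n$ be large, and put $m=an$, $r_0=e^{-bn}$ and $L=L_n\in[e^{\chi n},\Lambda^n]$. Let $w$ be a word of length $n$ attaining $L_n$. Constants $C$ below are independent of $n$ and of the radius $r$.

*Step 1: a base point.* We claim that some $x$ satisfies $\|D\Psi_w(x)\|\ge L/2$ and, for every $|v|\le m$,

$$|\Psi_vx-\Psi_wx|\le r_0\quad\Longrightarrow\quad\|D\Psi_v(x)-D\Psi_w(x)\|\le1.\tag{4}$$

The first condition holds on a ball of volume at least $\Lambda^{-nd}/C$.

Cover $\mathcal S$ by finitely many coordinate cubes. Where (4) fails for $v$, some partial derivative of some component of $\Psi_v-\Psi_w$ exceeds a fixed $\eta>0$ in absolute value. Cut each line in that coordinate direction into $O(\Lambda^m)$ intervals on which this derivative varies by at most $\eta/2$. Each interval contributes length at most $4r_0/\eta$. Thus (4) fails for $v$ on a set of volume at most $C\Lambda^mr_0$.

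The union over $v$ has volume at most $C\Lambda^{2m}r_0=o(\Lambda^{-nd})$, which proves the claim.

Put $y=\Psi_wx$ and

$$W(r)=\sum_{|v|\le m}t^{|v|}\beta_v(x)\,\mathbf 1\{|\Psi_vx-y|\le r\}.$$

The word $w$ always contributes, and the weights of each length sum to at most one. Hence

$$(2\Lambda)^{-n}\le W(r)\le m+1.\tag{5}$$

*Step 2: a test function.* Let $r_0^2(3L)^{-J}\le r\le r_0^2$. Rescale a fixed bump to obtain $0\le\phi\le1$, equal to $1$ where $|z-y|\le2r$ and to $0$ where $|z-y|\ge3r$. Then $\|\phi\|_{H^\sigma}\le C_\sigma r^{d/2-\sigma}$ for $\sigma\ge0$. Put

$$u=R\Big(\phi-\int\phi\,d\lambda\Big),\qquad u_m=\sum_{j\le m}t^jQ^j\phi\ge0.$$

By the choice of $b$,

$$\|u-u_m\|_2\le C\rho^mr^{d/2}+C(m+1)r^d\le C\rho^mr^{d/2}.\tag{6}$$

Use normal coordinates on the ball $B=B(x,r)$. Since $\Lambda^mr\to0$, for every $|v|\le m$ we have $\beta_v/\beta_v(x)\in[1/2,2]$ and $\|D\Psi_v-D\Psi_v(x)\|\le1$ on $B$.

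Call such a word *active* if $\phi\circ\Psi_v$ is not identically zero on $B$. An active word satisfies $|\Psi_vx-y|\le(3+\Lambda^m)r\le r_0$. By (4), $\|D\Psi_v-D\Psi_w(x)\|\le2$ on $B$. This has two consequences.

- The map $\Psi_v$ is $2L$-Lipschitz on $B$, so $|\Psi_vx-y|\le3Lr$.
- Its component along some unit vector has derivative at least $L/4$ in a fixed direction throughout $B$. So $\phi\circ\Psi_v$ is nonzero on a fraction at most $C/L$ of $B$.

We have $\rho^m\le W(3Lr)/L$ by (5) and the choice of $a$. Using (6), we obtain

$$\frac1{\lambda(B)}\int_B|u|\,d\lambda\le C\,\frac{W(3Lr)}L.\tag{7}$$

Every word counted by $W(r)$ is active and has $\phi\circ\Psi_v=1$ on $B'=B(x,r/(2L))$. So $u_m\ge W(r)/2$ on $B'$. By (6), the mean of $|u-u_m|$ over $B'$ is at most $C\rho^mL^{d/2}=o((2\Lambda)^{-n})$. Therefore

$$\sup_B|u|\ge W(r)/4.\tag{8}$$

*Step 3: comparing scales.* Let $\tilde u$ be $u|_B$ rescaled to the unit ball. Boundedness of $R$ gives

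$$\|\tilde u\|_{H^s}\le Cr^{-d/2}\big(\|u\|_2+r^s\|u\|_{H^s}\big)\le Cr^{-cs}.$$

The Gagliardo–Nirenberg inequality on the unit ball states that $\|\tilde u\|_\infty\le C\|\tilde u\|_1^{1-\theta}\|\tilde u\|_{H^s}^\theta$. Since $s\theta\le d$, inequalities (7) and (8) yield

$$W(r)\le C\Big(\frac{W(3Lr)}L\Big)^{1-\theta}r^{-cd}.$$

By (5) and the choice of $s_0$, $(W(3Lr)/L)^{-\theta}\le e^{\chi n/8}$. By the choice of $c$, $r^{-cd}\le e^{\chi n/8}$. As $L\ge e^{\chi n}$, for large $n$ we get

$$W(r)\le e^{-\chi n/2}\,W(3Lr).$$

Apply this at $r=r_0^2(3L)^{-j}$ for $j=1,\dots,J$. With (5), it gives $(2\Lambda)^{-n}\le(an+1)e^{-J\chi n/2}$. For large $n$ this contradicts the choice of $J$. ∎

## C. Rigidity Theorems

### C.1. From Functions to Bundles

**Lemma C.1.** *Let $E$ have rank $q$, and let $\rho=\|Q\|_{L^2_0}$. The essential norm of $T^n$ on $L^2(E)$ is at most $K_n\sqrt{2q\rho^n}$.*

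*Proof.* Let $(e_j)_{j\le N}$ and $(f_j)_{j\le N}$ be orthonormal families in $L^2(E)$. Draw $x\sim\lambda$, then a word $w$ of length $n$ with probability $\beta_w(x)$, and put $y=\Psi_wx$. The point $y$ also has law $\lambda$. We use the Hilbert–Schmidt norm $|\cdot|$ on tensors and matrices. With $k(x,y)=\sum_jf_j(x)\otimes e_j(y)$,

$$\sum_j\langle T^ne_j,f_j\rangle\le\sqrt q\,K_n\,\mathbb E|k(x,y)|.$$

Define

$$a_f=\Big(N+\sum_j|f_j|^2\Big)^{1/2},\qquad G_f=\frac1{a_f}\big(\langle f_j,f_l\rangle\big)_{j,l},$$

with pointwise inner products, and define $a_e,G_e$ likewise.

The matrix $G_f$ is positive semidefinite, and $|G_f|\le\operatorname{tr}G_f\le(\sum_j|f_j|^2)^{1/2}$. So $\int|G_f|^2\le N$. Also $0\le\int G_f\le N^{-1/2}I_N$, so $|\int G_f|\le1$. The same bounds hold for $G_e$. Applying the bound on $Q^n$ entry by entry gives

$$\mathbb E\frac{|k(x,y)|^2}{a_f(x)a_e(y)}=\langle G_f,Q^nG_e\rangle\le1+\rho^nN.$$

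Since $\mathbb E[a_f(x)a_e(y)]\le2N$, the Cauchy–Schwarz inequality yields

$$\frac1N\sum_j\langle T^ne_j,f_j\rangle\le K_n\sqrt{2q(\rho^n+1/N)}.\tag{9}$$

Write the polar decomposition $T^n=UP$. If the essential norm exceeds $\sigma>0$, the spectral subspace of $P$ for $(\sigma,\infty)$ has infinite dimension. Choose the $e_j$ in it and put $f_j=Ue_j$. The left side of (9) is then at least $\sigma$. Let $N\to\infty$. ∎

**Lemma C.2.** *Assume (ii), $\chi=0$ and $K_n\le e^{o(n)}$. Outside some disc of radius less than $1$, the spectrum of $T$ on $L^2(E)$ consists of finitely many eigenvalues of modulus $1$. Their generalized eigenspaces are finite-dimensional and consist of smooth sections.*

*Proof.* We complexify. The spectral radius is at most $1$ by Lemma A.2, and the essential spectral radius is at most $\sqrt\rho<1$ by Lemma C.1. Only smoothness remains to be proved.

Let $V$ be the sum of these generalized eigenspaces, and let $P$ be the minimal polynomial of $T|_V$. The norm of $T^nP(T)$ decays exponentially on $L^2$. By interpolation with Lemma A.2, it does so on every $H^k$. For a smooth section $e$, the function

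$$P(z)(z-T)^{-1}e=\sum_{n\ge0}z^{-n-1}T^nP(T)e+\frac{P(z)-P(T)}{z-T}\,e$$

is therefore holomorphic near $\{|z|\ge1\}$ with values in $H^k$. Here the last fraction is a polynomial in $z$ and $T$.

Taking residues shows that the spectral projection of $e$ onto $V$ is smooth. Smooth sections are dense and $V$ is finite-dimensional, so these projections fill $V$. ∎

### C.2. Proof of Theorem 3.4

Suppose there is an isometric flag. In a splitting adapted to it, the derivatives of the moves are block triangular with orthogonal diagonal blocks. Elements of $\Gamma$ of word length $n$ then have derivatives of norm $O(n^{d-1})$, so $\chi=0$.

Conversely, let $\chi=0$, and let $F\ne0$ be a smooth invariant subbundle of $T\mathcal S$. We find a smooth invariant $F'\subsetneq F$ and an invariant metric on $F/F'$. Starting from $F=T\mathcal S$ and repeating gives the flag.

Apply (3) to the bundle of quadratic forms on $F$, with $A_i$ the pullback by $D\Psi_i$. Lemma C.2 applies. Let $g_0$ be the Riemannian metric restricted to $F$. By Lemma A.2,

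$$e^{-o(n)}g_0\le T^ng_0\le e^{o(n)}g_0.$$

So the power series with positive coefficients $\int\operatorname{tr}(T^ng_0)\,d\lambda$ has radius of convergence $1$. By Pringsheim's theorem it is singular at $1$. Hence $(z-T)^{-1}g_0$ has a pole at $z=1$, of some order $\nu$. The form

$$g=\lim_{z\downarrow1}(z-1)^\nu(z-T)^{-1}g_0$$

is nonzero, positive semidefinite and fixed by $T$. By Lemma C.2 it is smooth.

Since $Tg=g$ and $\beta_i>0$, the map $D\Psi_i$ sends $\ker g_x$ into $\ker g_{\Psi_ix}$. The closed set where $\dim\ker g$ is maximal is thus mapped into itself by every $\Psi_i$. Orbits are dense, so this set is $\mathcal S$. Hence $F'=\ker g$ is a smooth invariant proper subbundle, and $g$ is a metric on $F/F'$.

Let $B_i$ be the map induced by $D\Psi_i$ on $F/F'$. The equation $Tg=g$ reads $\sum_i\beta_iB_i^*B_i=I$. Strict concavity of $\log\det$ gives

$$\ell:=\sum_i\beta_i\log\det(B_i^*B_i)\le0,$$

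with equality at a point only if every $B_i$ is an isometry there. By stationarity of $\lambda$ and Lemma A.2,

$$n\int\ell\,d\lambda=\int\sum_{|w|=n}\beta_w\log\det(B_w^*B_w)\,d\lambda=o(n).$$

So the continuous function $\ell$ vanishes, and $g$ is invariant. ∎

### C.3. Proof of Theorem 3.3

*Sufficiency* follows from Theorem 3.4 and Lemma A.2.

*Necessity.* Let the policy be lossless. Lemma A.1 gives (i). For each integer $s>d/2$, the operator $I-Q$ maps $H^s_0$ onto itself, and it is injective by (2) and Lemma A.1. So $I-tQ$ is invertible on $H^s_0$ for some $t\in[1/2,1)$. If $\chi>0$, this contradicts Proposition B.1 for $s\ge s_0$, because $s_0$ does not depend on $t$. Hence $\chi=0$.

By Lemma A.2, the spectrum of $Q=(I+Q_0)/2$ on $H^s_0$ lies in the disc $|z-\frac12|\le\frac12$. It omits $1$, so $Q^n-\Pi$ decays exponentially on $H^s$. Interpolation with the subexponential bound on $H^{-s}$ gives exponential decay on $L^2$. This proves (ii), and Theorem 3.4 gives (iii).

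*Proportional loss.* If (i) and (ii) hold and (iii) fails, then $\chi>0$. Apply Proposition B.1 with $t=1$. If every target in $H^{(1+c)s}$ had an exact outflow in $H^s$, then $R$ would map $H_0^{(1+c)s}$ into $H^s$. It would be bounded by the closed graph theorem, a contradiction. ∎

## D. Tori and Spheres

### D.1. Proof of Theorem 3.5

Suppose $\Gamma$ acts on $\mathbb T^d$ with a spectral gap and an isometric flag. The flag defines an invariant smooth volume, which we take as $\lambda$. Derivatives grow polynomially. So the uniform policy on any finite symmetric subset of $\Gamma$ is regular, satisfies (i) and has $\chi=0$.

*Step 1: a subgroup that is unipotent on cohomology.* Let $\Gamma'$ be the finite-index subgroup acting trivially on first cohomology modulo $3$. An element of $\Gamma'$ acts on integral cohomology by a matrix $I+3M$ with $M$ integral. By polynomial growth, the eigenvalues of $I+3M$ have modulus $1$. Those of $M$ therefore have modulus at most $2/3$, so $M$ is nilpotent. By Kolchin's theorem, $\Gamma'$ acts on real first cohomology by unipotent triangular matrices in a common basis.

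*Step 2: $\Gamma'$ has a spectral gap.* Let $\Gamma$ act diagonally on $\mathcal S\times\Gamma/\Gamma'$. Its symmetric averaging operator has the form (3), with fibre $\mathbb R^{\Gamma/\Gamma'}$. By Lemma C.2, the eigenvalue $1$ is isolated and invariant functions are smooth.

Choose coset representatives $\gamma_c$, and put $\tilde f(x,c)=f(\gamma_c^{-1}x)$. This identifies $\Gamma'$-invariant functions with $\Gamma$-invariant ones, and sends almost invariant sequences to almost invariant sequences. Every $\Gamma'$-invariant indicator function is thus smooth, hence constant. So the eigenvalue $1$ is simple as well as isolated, which gives the gap for $\Gamma'$.

*Step 3: a coframe of closed forms.* Let $P$ be the lazy average of pullbacks over a finite symmetric generating set of $\Gamma'$. Let $\mathcal H$ be the space of smooth closed one-forms killed by $(I-P)^d$.

For any smooth closed one-form $\eta$, Step 1 gives $(I-P)^d\eta=\mathrm dh$ with $h$ smooth and of mean zero. By Lemma A.2, $u=(I-P)^{-d}h$ is smooth, and $\eta-\mathrm du\in\mathcal H$. Thus $\mathcal H$ represents every cohomology class, so $\dim\mathcal H\ge d$.

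Let $0=E_0\subset\dots\subset E_k=T^*\mathcal S$ be the dual flag, and let $\mathcal H_j$ consist of the forms in $\mathcal H$ with values in $E_j$. On $L^2(E_j/E_{j-1})$, the operator $P$ is a self-adjoint average of unitaries. The image there of any $\eta\in\mathcal H_j$ is therefore fixed by $P$, and hence by $\Gamma'$. By ergodicity its length is constant.

It follows that evaluation at any point embeds $\mathcal H_j/\mathcal H_{j-1}$ in the fibre of $E_j/E_{j-1}$. Since $\dim\mathcal H\ge d$, all these embeddings are onto. A basis adapted to the $\mathcal H_j$ is thus a coframe $\eta_1,\dots,\eta_d$ of closed forms. For $\gamma\in\Gamma'$, the form $\gamma^*\eta_j-\eta_j$ lies pointwise in the span of $\eta_1,\dots,\eta_{j-1}$.

*Step 4: solvability.* The metric $\sum_j\eta_j^2$ is flat and complete. Primitives $x_j$ of the $\eta_j$ therefore identify the universal cover with $\mathbb R^d$. In these coordinates, every lift of an element of $\Gamma'$ has the form

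$$x_j\longmapsto x_j+\psi_j(x_1,\dots,x_{j-1})\qquad(1\le j\le d).$$

Such maps form a solvable group, so $\Gamma'$ is solvable and hence amenable. An ergodic measure-preserving action of a countable amenable group on a nonatomic standard probability space has almost invariant sets with measures bounded away from $0$ and $1$ (Schmidt, 1981). This contradicts Step 2.

The remaining assertions follow from Theorem 3.3. ∎

### D.2. Proof of Theorem 3.6

Sufficiency is Theorem 3.3. Conversely, let the policy be lossless, so that (i)–(iii) hold.

The tangent bundle of an even-dimensional sphere has no nonzero proper subbundle. Otherwise its nonzero Euler class would be a product of classes in vanishing cohomology groups. An orientable surface with a line field is a torus, which Theorem 3.5 excludes. In both cases the flag has one step, so $\Gamma$ preserves a Riemannian metric.

Orbits are dense and the isometry group is compact, so this metric is homogeneous. Every homogeneous metric on an even-dimensional sphere is round (see Ziller, 1982). A homogeneous closed orientable surface has constant curvature. The curvature is not zero, since the surface is not a torus. It is not negative, since closed hyperbolic surfaces have finite isometry groups. So the surface is a round sphere. ∎

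## E. Two Moves with a Trained Policy

Assume $d\ge2$. Let $\Omega$ be $T^*\mathcal S$ without its zero section. Diffeomorphisms act on it by $\hat\gamma\xi=(D\gamma^{\mathsf T})^{-1}\xi$, preserving Liouville measure.

**Lemma E.1.** *There are smooth divergence-free vector fields $X,Y$ whose flows generate a group $\mathcal G$ that is transitive on $\Omega$. Every $\mathcal G$-invariant distribution on $\mathcal S$ is constant, and every invariant Radon measure on $\Omega$ is a multiple of Liouville measure.*

*Proof.* A divergence-free germ extends to a global divergence-free field, by cutting off a local $(d-2)$-form potential. So finitely many such fields span every tangent space. By Sard's theorem, some linear combination $X$ has finitely many zeros. The part $\Omega'$ of $\Omega$ over $\{X\ne0\}$ is connected.

Near a point $x$ with $X(x)\ne0$, take volume-preserving coordinates centred at $x$ in which $X=\partial_1$. The operator $\partial_1$ maps divergence-free homogeneous polynomial fields of degree $k+1$ onto those of degree $k$. To see this, integrate in $x_1$ and correct the second component by a polynomial in $x_2,\dots,x_d$.

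Hence, by choosing $Y$, the 1-jets at $x$ of the fields $\operatorname{ad}_X^{2j}Y$, $0\le j\le4d$, can be prescribed independently among divergence-free 1-jets. A jet $(v,M)$ with $\operatorname{tr}M=0$ lifts at $\xi\ne0$ to $(v,-M^{\mathsf T}\xi)$, which can be any vector of $T_\xi\Omega$.

The $(4d+1)$-tuples that fail to span $T_\xi\Omega$ form a finite union of submanifolds of codimension at least $2d+2>\dim\Omega$. Apply parametric transversality on compact subsets of $\Omega'$, and then Baire's theorem. For a generic divergence-free $Y$, the lifted brackets span at every point of $\Omega'$, and $Y$ does not vanish at the zeros of $X$.

By Chow's theorem, $\Omega'$ lies in one orbit. The flow of $Y$ carries the remaining covectors into it. Finally, an invariant distribution on $\Omega$ or $\mathcal S$ is annihilated by these brackets and by their images under $\mathcal G$. These fields span everywhere, so the distribution is constant relative to the invariant volume. ∎

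Take as moves $\Phi_1=e^{\varepsilon X}$ and $\Phi_2=e^{\varepsilon Y}$.

**Lemma E.2.** *Let $s\ge0$ be an integer with $2s\ne d$. For every sufficiently small $\varepsilon>0$, there is $C$ such that*

$$\|u\|_{H^{-s}}\le C\sum_{i=1}^2\|u\circ\Phi_i-u\|_{H^{-s}}\qquad(u\in H_0^{-s}).\tag{10}$$

*Proof.* Otherwise there are $\varepsilon_n\to0$ and unit vectors $u_n\in H^{-s}_0$ with $\|u_n\circ\gamma-u_n\|_{H^{-s}}\le1/n$ for all $\gamma=e^{k\varepsilon_nX}$ and $\gamma=e^{k\varepsilon_nY}$, where $k\in\mathbb Z$ and $|k\varepsilon_n|\le1$. Every weak limit is $\mathcal G$-invariant and has mean zero. So $u_n\to0$ weakly.

Pass to a subsequence with a microlocal defect measure (Gérard, 1991). This is a probability measure $\mu$ on the unit cotangent bundle such that

$$\langle Bu_n,u_n\rangle\to\int\sigma_B\,d\mu$$

for every classical pseudodifferential operator $B$ of order $-2s$ with principal symbol $\sigma_B$.

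Conjugating $B$ by either flow transports $\sigma_B$ by the lifted flow. The conjugate depends continuously on time in the norm $H^{-s}\to H^s$, since $[B,X]$ and $[B,Y]$ have order $-2s$. Almost invariance of $u_n$ therefore gives

$$\int\sigma\circ\hat\gamma\,d\mu=\int\sigma\,d\mu$$

for all $\gamma\in\mathcal G$ and all smooth $\sigma$ homogeneous of degree $-2s$.

Apply this to $\sigma(\xi)=\int_0^\infty\psi(r\xi)\,r^{2s-1}dr$ with $\psi\in C_c^\infty(\Omega)$. It shows that the nonzero measure $r^{2s-1}dr\,d\mu$ on $\Omega$ is $\mathcal G$-invariant. By Lemma E.1 it is a multiple of Liouville measure. But it is homogeneous of degree $2s$ under fibre dilations, whereas Liouville measure has degree $d$. This is a contradiction. ∎

**Proof of Theorem 3.7.** Define

$$\mathcal D(g_1,g_2)=\sum_{i=1}^2(g_i-g_i\circ\Phi_i^{-1}).$$

We first find one $\varepsilon$ for which $\mathcal D:(H^s)^2\to H^s_0$ is onto for every integer $s>d/2$.

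By transitivity and compactness, there are open cones $U_1,\dots,U_N$ covering $\Omega$ and elements $\gamma_j\in\mathcal G$ with $|\hat\gamma_j\xi|\le|\xi|/3$ on $U_j$. For small $\varepsilon$, round the flow times defining $\gamma_j$ to multiples of $\varepsilon$. This gives elements $\gamma_j\in\Gamma$ with

$$|\hat\gamma_j\xi|\le|\xi|/2\qquad(\xi\in U_j).\tag{11}$$

Choose an integer $s_1>d/2$ with $2^{s_1}>N$. Fix $\varepsilon$ so small that (11) holds, and that (10) holds for all integers $0\le s\le s_1$ with $2s\ne d$. By duality, $\mathcal D$ is onto for these $s$.

For larger $s$, write $I=\sum_jB_j$, where $B_j$ is a pseudodifferential operator of order zero whose principal symbol takes values in $[0,1]$ and is supported in $U_j$. Put

$$Kh=\sum_j(B_jh)\circ\gamma_j^{-1}.$$

By the symbol calculus and (11), each summand has essential norm at most $2^{-s}$ on $H^s$. So $I-K$ is Fredholm of index zero for $s\ge s_1$.

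For $g\in H^s$ and $\gamma\in\Gamma$, telescoping along a word puts $g-g\circ\gamma^{-1}$ in the range of $\mathcal D$. This range therefore contains that of $I-K$. It is closed, and its annihilator lies in $\ker(I-K^*)|_{H^{-s}}$. Since the indices vanish,

$$\dim\ker(I-K^*)|_{H^{-s}}=\dim\ker(I-K)|_{H^s}\le\dim\ker(I-K)|_{H^{s_1}}=\dim\ker(I-K^*)|_{H^{-s_1}}.$$

The last kernel is contained in the first, so they are equal. The annihilator thus consists of $\Gamma$-invariant distributions in $H^{-s_1}$, which are constant by (10). Hence $\mathcal D$ is onto $H^s_0$.

Given a target in $H^s$, solve $\mathcal D(g_1,g_2)=f_{\rm init}-f_{\rm term}$ with $\|g_i\|_{H^s}\le C_s\|f_{\rm init}-f_{\rm term}\|_{H^s}$. Add $1+\|g_i\|_\infty$ to $g_i$, which does not change $\mathcal D(g_1,g_2)$. Then

$$f^*=g_1+g_2,\qquad\alpha^i=g_i/f^*$$

are positive, lie in $H^s$ and satisfy (1). Theorem 2.1 and the Sobolev embedding give the bound on $\mathbb E\tau$. This proves part 1.

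Inequality (10) at $s=0$ is the spectral gap. In particular $\Gamma$ is ergodic, so these flows are EGFs. Iterating (11) contracts any covector by $2^{-n}$ with a word of length $O(n)$. An isometric flag would force polynomial growth, so none exists. Part 2 now follows from Theorem 3.3. ∎
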